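# Small basins in synchronization: worst-case bounds for consensus seeking gradient descent flows on convex hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus seeking gradient descent flow on the boundary of a convex set is known to stay bounded. We ask how far its agents can travel, and how close together they must start for every connected undirected network to synchronize. For a convex body $K\subset\mathbb R^{n+1}$ with $C^{1,1}$ boundary, a ball of radius $c_n\operatorname{vol}(K)/\operatorname{diam}(K)^n$ suffices, regardless of the curvature and the network. For any prescribed proportions of the body, we construct an analytic example with an unweighted graph that attains this bound, up to factors depending on $n$. We also treat unrestricted dimension. If the ratio of diameter to inradius is at most $A$, the worst-case radius is $e^{-\Theta(A^2)}$ times the inradius as $A\to\infty$. On graphs of convex $L$-Lipschitz $C^{1,1}$ functions, the worst-case excursion is $e^{\Theta(L^2)}$ times the initial radius as $L\to\infty$.

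*Key words:* multi-agent systems, consensus, basin of attraction, convex geometry, gradient flows

## 1 Introduction

A consensus seeking system (CSS) on an embedded manifold moves each agent along the tangential part of the pull of its neighbors (Sarlette and Sepulchre, 2009). On the circle this is the homogeneous Kuramoto model. Markdahl (2021) proves that a CSS on the boundary of a convex set cannot diverge to infinity, and that consensus is asymptotically stable on closed analytic manifolds. Both statements are qualitative. We study how far they can be strengthened on convex hypersurfaces.

Let $K\subset\mathbb R^{n+1}$ be a convex body with $C^{1,1}$ boundary, diameter $\Delta$ and inradius $r$. Its *synchronization radius* $\operatorname{sr}(K)$ is the supremum of those $\rho$ such that every connected undirected network on $\partial K$ synchronizes whenever it starts in a ball of radius $\rho$ centered in $K$.

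No equilibrium other than consensus fits in a ball of radius less than $r$, so one might expect $\operatorname{sr}(K)$ to be comparable to $r$. This fails for every $n\ge2$. A tight cluster can spread out, use its new size to spread much further, and repeat this once for each dimension. We prove three results.

(i) We always have $\operatorname{sr}(K)\ge c_n\operatorname{vol}(K)/\Delta^n$. For every box, some analytic, positively curved body comparable to that box attains this bound, up to factors depending on $n$. Hence, for fixed $n$ and large $A$, the infimum of $\operatorname{sr}(K)/r$ subject to $\Delta/r\le A$ has order $A^{1-n}$.

(ii) In every dimension, $\operatorname{sr}(K)\ge\frac r4\,81^{-4\Delta^2/r^2}$. Among dimension-free bounds in terms of $\Delta$ and $r$, this is optimal for large $\Delta/r$ up to the constant in the exponent.

(iii) On the graph of a convex $L$-Lipschitz $C^{1,1}$ function, agents that start within $\rho$ of a point of the graph stay within $2\cdot81^{1+L^2}\rho$ of it. Among dimension-free bounds, this is optimal for large $L$ up to the constant in the exponent.

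The compact examples use fixed, undirected, unweighted graphs, and synchronization fails on an open set of initial conditions.

### 1.1 Literature review

Existing explicit neighborhoods of consensus on general manifolds rely on curvature. Tron et al. (2013) treat an intrinsic algorithm under curvature bounds. For extrinsic algorithms in discrete time, Chen et al. (2021) treat Stiefel manifolds, and Deng and Hu (2023) and Hu et al. (2023) treat compact submanifolds. The last two works use proximal smoothness, so their neighborhoods shrink to nothing as a smooth body approaches a polytope. Our bounds do not deteriorate in that limit.

Almost global convergence is known on spheres of dimension at least two (Markdahl et al., 2018). Markdahl (2019) gives a sufficient condition for it on convex hypersurfaces. Sidorenko and Thunberg (2026) allow nonsmooth star-shaped boundaries, but their protocol uses radial projection and differs from the flow studied here.

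Volume bounds of a related kind occur in intrinsic geometry. Cheeger (1970) bounds the length of closed geodesics from below using volume, diameter and a lower curvature bound. Perelman and Petrunin (1994) bound geodesic convex hulls in Alexandrov spaces in terms of volume, by a compactness argument; see also Petrunin (2007, Section 7). These results do not cover a CSS, whose agents interact through the interior of $K$.

Our example starts from the mechanism in the pseudosphere example of Markdahl (2021): agents on opposite sides of a narrowing region slide along it. The new step is to nest $n$ such slides in one convex body.

## 2 Preliminaries

### 2.1 Convex hypersurfaces

Put $d=n+1\ge2$. Throughout, $K\subsetneq\mathbb R^d$ is closed and convex with nonempty interior. It is a *body* if it is compact. It is *smooth* if its outward unit normal $\nu$ is unique and locally Lipschitz on $\partial K$.

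We write $N_K(y)$ for the outward normal cone, $B(p,R)$ for a closed ball, and $\omega_d$ for the volume of the unit ball. Bodies are compared in the Hausdorff metric. Positive constants $c_n,C_n$ depend only on $n$, while $c,C$ are absolute unless stated otherwise. For standard facts about convex bodies, see Schneider (2014).

### 2.2 Consensus seeking systems

A *network* is a connected graph on $N$ agents with edge weights $a_{ij}=a_{ji}>0$. Set $a_{ij}=0$ for non-edges, and define

$$V(x)=\tfrac12\sum_{\{i,j\}}a_{ij}\|x_i-x_j\|^2,\qquad u_i=\sum_ja_{ij}(x_j-x_i).$$

For smooth $K$, the CSS is the gradient descent flow of $V$ on $(\partial K)^N$:

$$\dot x_i=u_i+\lambda_i\nu(x_i),\qquad \lambda_i=-\langle\nu(x_i),u_i\rangle\ge0.\tag{1}$$

The sign of $\lambda_i$ follows from convexity. Solutions are unique and exist for all $t\ge0$. A solution *synchronizes* if all agents converge to one point.

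Since $\sum_iu_i=0$ and the graph is connected, an equilibrium that is not a consensus satisfies

$$\sum_i\lambda_i\nu(x_i)=0,\qquad\sum_i\lambda_i>0.\tag{2}$$

If $B(z,r)\subset K$, then (2) gives, for every $p$,

$$\sum_i\lambda_i\langle\nu(x_i),x_i-p\rangle=\sum_i\lambda_i\langle\nu(x_i),x_i-z\rangle\ge r\sum_i\lambda_i.$$

Thus such an equilibrium does not fit in a ball of radius less than $r$.

### 2.3 Gradient descent flows on polytopes

The example is first built on a polytope, with agents of masses $m_i>0$. The corners and the masses are removed afterwards.

A *motion* on a body $K\subset\mathbb R^k$, $k\geq1$, is a locally absolutely continuous curve in $(\partial K)^N$ satisfying

$$\xi_i:=m_i\dot x_i-u_i-f_i\in N_K(x_i)\quad\text{almost everywhere},\tag{3}$$

with $f_i=0$. If integrable terms $f_i$ are present, we call it a *forced motion*. For smooth $K$ and unit masses, motions are the solutions of (1).

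For almost every $t$, the function $t'\mapsto\langle\xi_i(t),x_i(t')\rangle$ is maximal at $t'=t$. Hence $\xi_i\perp\dot x_i$, and

$$\|m_i\dot x_i\|^2+\|\xi_i\|^2=\|u_i+f_i\|^2.\tag{4}$$

The next lemma is a standard closure argument for differential inclusions (Aubin and Cellina, 1984). It does not require a connected graph.

**Lemma 1.** *Fix the weights and masses. Let $x^l$ be forced motions on bodies $K^l$ over $[0,T]$. If $K^l$ tends to a body $K$ and $\|f^l\|_{L^1}\to0$, then a subsequence converges uniformly to a motion on $K$.*

**Proof.** By (4), the functions $\dot x^l$ and $\xi^l$ are uniformly integrable. Along a subsequence, $x^l\to x$ uniformly and $\xi^l\to\xi$ weakly in $L^1$. The limit lies in $(\partial K)^N$ and satisfies $m_i\dot x_i=u_i+\xi_i$.

Given $y\in K$, choose $y^l\in K^l$ tending to $y$. For each interval $J$, the inequality $\int_J\langle\xi_i^l,y^l-x_i^l\rangle\,dt\le0$ passes to the limit. Taking a countable dense set of $y$ gives $\xi_i\in N_K(x_i)$ almost everywhere. ∎

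Approximation by smooth bodies shows that motions exist from every configuration and extend to $[0,\infty)$. They need not be unique, so our statements will concern all motions.

A configuration on a polytope is *regular* if each agent lies in the relative interior of a facet. Let $\mathcal A$ be the product of the affine hulls of these facets. While a motion stays regular, it follows the linear gradient flow of $V$ on $\mathcal A$ in the norm $\|x\|_m^2=\sum_im_i\|x_i\|^2$.

If the normals of these facets span $\mathbb R^k$, then $V$ is strictly convex on $\mathcal A$, because its quadratic part vanishes only on common translations. The linear flow then converges exponentially to the unique minimizer, and its $\|\cdot\|_m$-distance to the minimizer never increases.

We call this minimizer a *trap* if it is regular and is not a consensus. Small $\|\cdot\|_m$-balls about a trap are forward invariant. Consequently, if all motions from a given configuration converge to a trap, they do so uniformly. Otherwise Lemma 1 and a diagonal argument would give a motion that never enters one of these balls.

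## 3 Main results

We begin with a CSS that starts very near consensus and splits permanently (Theorem 5). We then prove two bounds that exclude this behavior, one in terms of volume (Theorem 8) and one independent of the dimension (Theorem 9). Corollary 10 shows that the example meets both.

### 3.1 Divergence from consensus on a compact convex hypersurface

**Example 2.** Choose $\varepsilon_2,\dots,\varepsilon_d\in(0,\frac14]$ with $\varepsilon_2\le d^{-1/2}$. Put $\rho_1=1$ and $\rho_k=\varepsilon_k\rho_{k-1}$. Identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$, and set

$$\eta=\frac1{16\sqrt d},\qquad\alpha=\frac1{16d},\qquad\alpha_1=\eta,\qquad\alpha_j=\alpha\quad(j\ge2).$$

Starting from $q_0=0$, define

$$v_k=-\sum_{j<k}\alpha_je_j,\qquad o_k=q_{k-1}+\rho_kv_k,\qquad q_k=o_k+\rho_ke_k.$$

Then $q_1=e_1$ and $\|v_k\|^2\le\eta^2+d\alpha^2=\alpha/8$. For $k\ge2$, let

$$g_k=\frac{o_k-q_{k-2}}{\rho_{k-1}}=(1-\alpha_{k-1}\varepsilon_k)e_{k-1}+(1+\varepsilon_k)v_{k-1},$$

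$$w_k(y)=\rho_k+\frac{\varepsilon_k}4\langle g_k,y-o_k\rangle,\qquad y\in\mathbb R^{k-1}.$$

The polytopes of the example are

$$P_1=[0,1],\qquad P_k=\{(y,s):y\in P_{k-1},\ 0\le s\le w_k(y)\}.$$

Thus $P_k$ is a thin wedge over $P_{k-1}$, and its roof descends most steeply from $o_k$ towards $q_{k-2}$.

Since $\frac12\le\|g_k\|^2\le2$, the height $\bar w_k:=w_k(q_{k-2})=\rho_k(1-\|g_k\|^2/4)$ lies in $[\rho_k/2,7\rho_k/8]$. We also have

$$w_k(y)=\bar w_k+\frac{\varepsilon_k}4\Big[(1-\alpha_{k-1}\varepsilon_k)y_{k-1}+(1+\varepsilon_k)\langle v_{k-1},y-q_{k-2}\rangle\Big].\tag{5}$$

The trajectories will stay near the sets

$$H_1=[0,1],\qquad H_k=\operatorname{conv}\big(H_{k-1}\cup\{o_k,\ q_k,\ q_{k-2}+\bar w_ke_k\}\big).\qquad\blacklozenge$$

Part (b) of the next lemma is what lets the wedges be nested. It says that a new roof does not cut off the trajectories in the preceding dimension.

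**Lemma 3.** *For $2\le k\le d$:*

*(a) $o_k\in\operatorname{int}P_{k-1}$.*

*(b) $w_k\ge\rho_k/2$ on $H_{k-1}$.*

*(c) The polytope $P_d$ has diameter less than $3$, and*

$$[0,\tfrac12]\times[0,\tfrac{\varepsilon_2}2]\times\prod_{j=3}^d[0,\tfrac{\eta\varepsilon_j}{16}]\ \subset\ P_d\ \subset\ [0,1]\times\prod_{j=2}^d[0,2\varepsilon_j].$$

**Proof.** (a) We show that $q_k+tv_{k+1}\in\operatorname{int}P_k$ for $0<t\le\rho_k$. This is clear for $k=1$. For $k\ge2$, the point equals $(y,\rho_k-\alpha t)$, where

$$y=o_k+tv_k=q_{k-1}+(\rho_k+t)v_k.$$

Since $2\rho_k\le\rho_{k-1}$, induction gives $y\in\operatorname{int}P_{k-1}$. Moreover, $\langle g_k,v_k\rangle\ge-\alpha_{k-1}$ and $\varepsilon_k\alpha_{k-1}\le\alpha$. Hence $w_k(y)\ge\rho_k-\alpha t/4>\rho_k-\alpha t>0$.

(b) We prove by induction that, for $x\in H_k$,

$$\langle v_k,x-q_{k-1}\rangle\ge0,\qquad\langle v_{k+1},x-q_k\rangle\ge0.\tag{6}$$

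Both inequalities hold for $k=1$. Let $k\ge2$. The second inequality at level $k-1$ gives the first on $H_{k-1}$ and at $q_{k-2}+\bar w_ke_k$. At $o_k$ and $q_k$, the left side of the first equals $\rho_k\|v_k\|^2$. Next,

$$\langle v_{k+1},x-q_k\rangle=\langle v_k,x-q_{k-1}\rangle-\rho_k\|v_k\|^2+\alpha(\rho_k-x_k).$$

This vanishes at $q_k$. It is nonnegative at the other generators of $H_k$, since they have $x_k\le7\rho_k/8$ and $\|v_k\|^2\le\alpha/8$. This proves (6). By (5), we get $w_k\ge\bar w_k$ on $H_{k-1}$.

(c) For $j\le l$, the $j$th coordinate of $q_l$ is $\rho_j-\alpha_j\sum_{j<i\le l}\rho_i$. It lies in $[\frac{47}{48}\rho_j,\rho_j]$.

On the inner box, (5) gives $w_2\ge\varepsilon_2/2$. For $k\ge3$ we have there

$$\langle v_{k-1},y-q_{k-2}\rangle\ge\tfrac{23}{48}\eta-\alpha\big(\tfrac{\varepsilon_2}2+\tfrac{d\eta}{64}\big)\ge\big(\tfrac{23}{48}-\tfrac16-\tfrac1{1024}\big)\eta\ge\tfrac\eta4.$$

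So $w_k\ge\eta\varepsilon_k/16$, which proves the first inclusion.

Points of $P_d$ have nonnegative coordinates, so the inner product in (5) is at most $\sum_j\alpha_j\rho_j\le4\eta/3$. Therefore

$$x_k\le\rho_k+\tfrac{\varepsilon_k}4(x_{k-1}+2\eta)\qquad(k\geq2).$$

Induction gives $x_k\le2\varepsilon_k$. The same inequality gives $\|x\|\le\frac43+\frac1{16}\|x\|+\frac1{128}$, so $\|x\|<1.45$. ∎

**Proposition 4.** *Let $1\le k\le d$ and $\delta>0$. There are a polytope $P\subset\mathbb R^k$ within $\delta$ of $P_k$, a network with rational weights and masses, a regular configuration $x^0$, and a trap $x^*$ such that:*

*(a) Every agent of $x^0$ is within $\delta$ of $q_{k-1}$ or of $q_k$, and both cases occur.*

*(b) Every motion from $x^0$ keeps all agents within $\delta$ of $H_k$ and converges to $x^*$.*

*(c) One agent of $x^*$ is within $\delta$ of $0$, and another is within $\delta$ of $e_1$.*

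**Proof.** For $k=1$, place two linked agents at the endpoints of $[0,1]$.

Let $k\ge2$. Apply the statement in dimension $k-1$ with a small tolerance $\delta'$. Call the resulting polytope $P'$, the initial configuration $(p_i)$, and the trap $y^*$. We call its agents *old*.

Write $w=w_k$ and $g=o_k-q_{k-2}$, so that $\nabla w=\beta g$ with $\beta>0$. Let $U$ be the open $2\delta'$-neighborhood of $\operatorname{conv}(H_{k-1}\cup\{o_k\})$ in $\mathbb R^{k-1}$. Put

$$Q=\{(y,s):y\in P',\ 0\le s\le w(y)\}.$$

By Lemma 3, for small $\delta'$ we have $w>\rho_k/4$ on $U$, the ball $B(o_k,\delta')$ lies in $\operatorname{int}P'$, and $Q$ is within $\delta/2$ of $P_k$. The facets of $Q$ are the *floor* $s=0$, the *roof* $s=w(y)$, and the *walls* above facets of $P'$.

Let $I\neq\emptyset$ be the set of old agents that start near $q_{k-2}$. Fix $0<s_0<\min\{\delta',\rho_k/8\}$ and a point $z_0\in\operatorname{int}P'$ at distance less than $2\delta'$ from $q_{k-1}$. Keep all old links and masses, and make these changes:

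- An old agent $i\notin I$ starts on a wall, at $(p_i,s_0)$.
- An old agent $i\in I$ starts on the roof, at $(p_i+g,w(p_i+g))$.
- Each $i\in I$ receives a new *partner* of mass $\mu$, which starts at $(z_0,0)$. The partner is linked only to $i$, with weight $\kappa$.

This configuration is regular and satisfies (a). We will choose $\mu$ small, then $\kappa$ large, both rational, and finally tilt the walls.

Write $(y_i,s_i)$ for an old agent and $(z_i,0)$ for its partner. While the partner is in the relative interior of the floor,

$$\mu\dot z_i=\kappa(y_i-z_i).\tag{7}$$

So $z_i$ is an average of $z_0$ and past values of $y_i$, with positive weight on $z_0$. As long as $y_i\in U$, it follows that $z_i\in U\cap\operatorname{int}P'$, and the partner stays in the relative interior of the floor.

*Step 1: An isolated pair carries agent $i$ to the wall above $p_i$.* Ignore the old links, put $\kappa=1$, and drop the index $i$ from $y,z,s,m$. Let $\zeta=z-y$ and $G=1+\beta^2\|g\|^2$. On the roof, the reaction is $G^{-1}w(z)(-\beta g,1)$, so

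$$m\dot y=\zeta-\beta G^{-1}w(z)g,\qquad\mu\dot z=-\zeta.$$

The energy $\|\zeta\|^2+w(y)^2$ of this linear system does not increase, so $\dot y$ is bounded uniformly in $\mu$. Hence $\|\zeta(t)\|\le\|\zeta(0)\|e^{-t/\mu}+O(\mu)$. As $\mu\to0$, the curve $y$ converges uniformly on bounded intervals to the solution of

$$m\dot y=-\beta G^{-1}w(y)g,\qquad y(0)=p_i+g.$$

This solution traverses the segment from $p_i+g$ to $p_i$ in finite time. The segment lies in $U$, and it lies in $\operatorname{int}P'$ except at $p_i$. There it meets a facet $\langle\nu,y\rangle=h$ transversally, with $\langle\nu,g\rangle<0$. So for small $\mu$ the agent reaches the edge between the roof and this wall, with $y=p_i+o(1)$ and $\zeta=o(1)$.

Near that point, put $a=w(y)-s\ge0$ and $b=h-\langle\nu,y\rangle\ge0$. On $\partial Q$ we have $ab=0$. The reaction has the form $\lambda(-\beta g,1)+\lambda'(\nu,0)$ with $\lambda,\lambda'\ge0$. Setting $\gamma=-\beta\langle g,\nu\rangle>0$, we obtain

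$$m\dot a=s+\beta\langle g,\zeta\rangle-G\lambda-\gamma\lambda',\qquad m\dot b=-\langle\nu,\zeta\rangle-\gamma\lambda-\lambda'.$$

Since $G>\gamma^2$, $s>\rho_k/4$ and $\zeta=o(1)$,

$$m\frac{d}{dt}(\gamma a-Gb)=\gamma\big(s+\beta\langle g,\zeta\rangle\big)+G\langle\nu,\zeta\rangle+(G-\gamma^2)\lambda'>0.$$

Thus $a>0$ and $b=0$ immediately afterwards. Every motion passes onto the wall, where

$$m\dot y=\zeta-\langle\nu,\zeta\rangle\nu,\qquad m\dot s=-s,\qquad\mu\dot z=-\zeta.$$

Here $\|\zeta\|$ decays at rate at least $1/\mu$, so $y$ moves by only $o(1)$. For $\mu<m$ the ratio $\|\zeta\|/s$ does not increase, and therefore $m\dot a\ge s-\beta\|g\|\|\zeta\|>0$. The agent stays in the relative interior of the wall while $s\to0$. In particular, the isolated pair has exactly one motion.

*Step 2: The old dynamics resume.* Let $\mathcal A'$ be the affine space of the trap $y^*$. Choose $\sigma>0$ so that, within $\|\cdot\|_m$-distance $3\sigma$ of $y^*$, the configurations on $\partial P'$ are exactly those of $\mathcal A'$, are regular, and have all agents in $U$. Choose $T$ so that every old motion from $(p_i)$ is within $\sigma$ of $y^*$ at time $T$.

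For each small $\mu$, choose $T_1$ so that in Step 1 all agents of $I$ are on their walls at time $T_1$, at heights below $s_0$. Now restore the old links. In the time variable $\kappa t$, they are forcing terms of size $O(1/\kappa)$. Without them, the pairs move as in Step 1, and the other agents are at rest by (4).

By Lemma 1, we can choose $\kappa=\kappa(\mu)$ so that every motion is as close as we wish to this one until $t_1=T_1/\kappa$. At time $t_1$, all old agents are then on walls, with $0<s_i<2s_0$ and with $y_i=p_i+o(1)$ as $\mu\to0$.

Put $\kappa_i=\kappa$ for $i\in I$ and $\kappa_i=0$ otherwise. While the old agents avoid the roof and the floor,

$$m_i\dot s_i=\sum_ja_{ij}(s_j-s_i)-\kappa_is_i,\tag{8}$$

$$m_i\dot y_i-\sum_ja_{ij}(y_j-y_i)-\kappa_i\zeta_i\in N_{P'}(y_i),\tag{9}$$

where $\zeta_i=z_i-y_i$ and the sums run over old agents. Equation (8) preserves $0<s_i<2s_0<\rho_k/4$. Hence (7)–(9) remain valid as long as all $y_i$ lie in $U$.

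Equation (9) describes a forced motion on $P'$. Let $F$ bound the old forces on $P'$. By (4) and (7), for $\mu\le m_i/2$,

$$\frac d{dt}\|\zeta_i\|\le-\frac\kappa\mu\|\zeta_i\|+\frac{F+\kappa\|\zeta_i\|}{m_i}\le\frac F{m_i}-\frac\kappa{2\mu}\|\zeta_i\|.$$

Over an interval of length at most $T$, this gives

$$\int\kappa\|\zeta_i\|\,dt\le2\mu\Big(\operatorname{diam}P'+\frac{FT}{m_i}\Big).\tag{10}$$

The bound tends to zero with $\mu$ and does not depend on $\kappa$.

For small $\mu$, no $y_i$ reaches distance $3\delta'/2$ from $H_{k-1}$ during $[t_1,t_1+T]$. Indeed, suppose this happened along a sequence $\mu\to0$. Stop at the first such time and continue by an unforced motion. Lemma 1 and (10) would then give an old motion from $(p_i)$ that violates (b).

So (7)–(9) hold throughout this interval. Applying Lemma 1 again gives $\|y(t_1+T)-y^*\|_m<2\sigma$ for small $\mu$.

From then on, $(y,z)$ follows the gradient flow of

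$$V(y)+\frac\kappa2\sum_{i\in I}\|z_i-y_i\|^2\quad\text{on }\mathcal A'\times(\mathbb R^{k-1})^I.$$

This quadratic is strictly convex, with minimizer $y=y^*$, $z_i=y_i^*$. The partners contribute $O(\mu)$ to the squared weighted distance from the minimizer. That distance therefore starts and remains below $3\sigma$, so $y$ stays regular and in $U$.

By (8), the heights tend to zero exponentially, since the old graph is connected and $I\ne\emptyset$. Fix such $\mu$ and $\kappa$. All motions on $Q$ are regular after time $t_1+T$. They converge uniformly to the configuration $\hat x$ in which agent $i$ and its partner, if any, are at $(y_i^*,0)$.

During Step 1, the agents of $I$ lie within $O(\delta')$ of the trapezoid with vertices $o_k,q_k,q_{k-2}$ and $q_{k-2}+\bar w_ke_k$. All other positions lie in $U\times[0,2\delta']$. For small $\delta'$, all these motions therefore stay within $\delta/2$ of $H_k$.

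*Step 3: Tilting the walls creates a trap.* Replace each wall inequality $\langle\nu,y\rangle\le h$ by $\langle\nu,y\rangle+\tau s\le h$, with $\tau>0$ small. Call the resulting polytope $Q_\tau$. Shift each initial position on a wall by $-\tau s_0\nu$, so that it remains on that wall.

Let $\langle\nu_i,y\rangle=h_i$ be the facet containing $y_i^*$. Let $\mathcal A_\tau$ be the product of the corresponding tilted hyperplanes for old agents and the floor hyperplane for partners. The normals $(\nu_i,\tau)$ and $(0,-1)$ span $\mathbb R^k$. So $V$ has a unique minimizer $x^*_\tau$ on $\mathcal A_\tau$, and $x^*_\tau\to\hat x$ as $\tau\to0$.

For small $\tau$, a configuration of $\mathcal A_\tau$ in a fixed small neighborhood of $\hat x$ is regular provided that

$$s_i>0\quad\text{for old agents},\qquad b_i:=h_i-\langle\nu_i,z_i\rangle>0\quad\text{for partners}.$$

Choose a late time $T_2$, and then choose $\tau$ small. By Step 2 and Lemma 1, every motion on $Q_\tau$ is at time $T_2$ regular, in $\mathcal A_\tau$, and as close as we wish to $\hat x$. The linear flow from there does not increase the distance to $x^*_\tau$, so it stays in the fixed neighborhood. While the motion is regular,

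$$m_i\dot s_i=\sum_ja_{ij}(s_j-s_i)-\kappa_is_i+\tau\lambda_i,\qquad\mu\dot b_i=\kappa(\tau s_i-b_i),\tag{11}$$

where $\lambda_i(\nu_i,\tau)$ is the reaction and $\lambda_i\ge0$. These equations keep $s_i$ and $b_i$ positive. Hence the motion stays regular forever and converges to $x^*_\tau$.

At the limit, $s_i,\lambda_i\ge0$ and the right sides of (11) vanish. If one $s_i$ were zero, connectivity would force all $s_j$ and all $\lambda_j$ to vanish. Since also $z_j=y_j$ for $j\in I$, all forces would vanish, and $x_\tau^*$ would be a consensus. This is impossible near $\hat x$.

Thus $s_i>0$ and $b_i=\tau s_i>0$, so $x^*_\tau$ is a trap. Take $P=Q_\tau$. For $T_2$ large and $\tau$ small, Lemma 1 and the preceding estimates give (b). Property (c) is inherited from $y^*$. ∎

**Theorem 5.** *For the parameters of Example 2, every neighborhood of $P_d$ contains a nonempty open set $\mathcal K$ of bodies with the following property. There is a connected unweighted graph such that, on every smooth $K\in\mathcal K$, the CSS (1) has a nonempty open set of initial conditions for which:*

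*(a) all agents start within $2\rho_d$ of the first agent;*

*(b) two agents remain at distance at least $1/2$ for all large times.*

*In particular, $\operatorname{sr}(K)\le2\varepsilon_2\cdots\varepsilon_d$. The set $\mathcal K$ contains bodies with analytic, positively curved boundary.*

**Proof.** Apply Proposition 4 with $k=d$ and $\delta$ much smaller than $\rho_d$.

We first remove masses and weights by the usual equitable partition construction. Choose a positive integer $M_1$ such that all numbers $M_1a_{ij}/m_i$ are integers. Choose $M_2$ such that all $M_2m_i$ are integers larger than these numbers. Replace agent $i$ by a clique of $M_2m_i$ agents.

Join cliques $i$ and $j$ by a biregular bipartite graph in which each member of clique $i$ has $M_1a_{ij}/m_i$ neighbors in clique $j$. Such a graph exists because both sides count $M_1M_2a_{ij}$ edges. Call the resulting connected graph $\mathcal G$.

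Placing all members of clique $i$ at $x_i(M_1t)$ lifts a motion to one for $\mathcal G$ with unit masses and weights. The lift $\tilde x^*$ of $x^*$ is a regular equilibrium with the same normals, hence a trap. In particular, it is a strict local minimizer of $V_{\mathcal G}$.

Choose $R\le1/8$ and $\sigma>0$ such that $V_{\mathcal G}>V_{\mathcal G}(\tilde x^*)+2\sigma$ at all configurations on $\partial P$ at distance $R$ from $\tilde x^*$. By compactness, the same inequality holds on $\partial K$ for $K$ near $P$. A solution on such a smooth $K$ that enters

$$W=\{x:\|x-\tilde x^*\|<R,\ V_{\mathcal G}(x)<V_{\mathcal G}(\tilde x^*)+\sigma\}$$

never leaves it. By Proposition 4(c), this implies (b).

At some fixed time, the lifts of all motions on $P$ from $x^0$ lie in $W$. By Lemma 1, the same holds on every smooth $K$ near $P$, from configurations near $x^0$. Continuous dependence for (1) extends this to an open set of initial conditions for $\mathcal G$. Property (a) follows from $\|q_d-q_{d-1}\|<1.1\rho_d$.

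Finally, write $P=\{x:\langle\nu_j,x\rangle\le h_j\text{ for all }j\}$. For large $t$, the bodies $\{x:\sum_je^{t(\langle\nu_j,x\rangle-h_j)}\le1\}$ are analytic and positively curved, and they tend to $P$. ∎

### 3.2 Boundedness and convergence in terms of volume

In this subsection and the next, $K$ is smooth and may be unbounded. All agents start in $B(p,\rho)$, where $p\in K$. Translate so that $p=0$, and define

$$K_R=K\cap B(0,R),\qquad\varphi(R)=\frac{\operatorname{vol}(K_R)}{R^n}.$$

The function $\varphi$ is positive and continuous. For $D\le R$, convexity gives $(D/R)K_R\subset K_D$. Hence

$$\varphi(R)\le\frac RD\varphi(D),\qquad\varphi(D)\le\omega_dD.\tag{12}$$

**Lemma 6.** *If all agents remain in $B(0,D)$ until time $t$, then*

$$x_i(t)=b+v,\qquad\|b\|\le\rho,\qquad v=\int\nu\,d\Lambda,$$

*where $\Lambda$ is a finite nonnegative measure on $\partial K\cap B(0,D)$.*

**Proof.** Let $\mathcal L$ be the graph Laplacian. The matrices $e^{-t\mathcal L}$ are stochastic. Variation of constants in (1) gives

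$$x_i(t)=\sum_j(e^{-t\mathcal L})_{ij}x_j(0)+\sum_j\int_0^t(e^{-(t-s)\mathcal L})_{ij}\lambda_j(s)\nu(x_j(s))\,ds.$$

The first sum is $b$, and all coefficients in the second are nonnegative. ∎

This also recovers the boundedness theorem of Markdahl (2021). An unbounded solution would have a limiting direction $e$ in the recession cone of $K$. But then $\langle\nu,e\rangle\le0$ everywhere, so $\langle x_i(t),e\rangle\le\rho$ for all $i$ and $t$, a contradiction.

The next lemma is the main geometric estimate. If $K$ extends far along a positive combination of nearby normals, then it is thin in one of those normal directions. This saves the factor $R/D$ in (12).

**Lemma 7.** *Let $\Lambda\ne0$ be a finite nonnegative measure on $\partial K\cap B(0,D)$, and let $v=\int\nu\,d\Lambda$. Let $R\ge D$ and $0<\theta\le1$. If some $y\in K$ satisfies $\langle v,y\rangle\ge\theta R\|v\|$, then*

$$\varphi(R)\le\frac{2d(d+1)}\theta\,\varphi(D).$$

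**Proof.** For $\xi\in\partial K$, put $h(\xi)=\langle\nu(\xi),\xi\rangle$. This is the maximum of $\langle\nu(\xi),\cdot\rangle$ on $K$, so

$$\int h\,d\Lambda\ge\langle v,y\rangle\ge\theta R\|v\|.$$

Let $g$ be the centroid of $K_R$. Since $\|g\|\le R$,

$$\int\big(h-\langle\nu,g\rangle\big)\,d\Lambda\le\frac2\theta\int h\,d\Lambda.$$

The centroid is an interior point. Hence at some $\xi\in\partial K\cap B(0,D)$ we have $0<h-\langle\nu,g\rangle\le2h/\theta$. Fix these values of $h$ and $\nu$.

The centroid inclusion $K_R-g\subset-d(K_R-g)$ shows that the width of $K_R$ along $\nu$ is at most $2(d+1)h/\theta$. The width of $K_D$ along $\nu$ is at least $h$, because $K_D$ contains $0$ and $\xi$.

Let $S$ be the largest $n$-volume of a section of $K_D$ orthogonal to $\nu$. Taking cones over that section gives $\operatorname{vol}K_D\ge Sh/d$. The set $(D/R)K_R\subset K_D$ lies in a slab of width $2(d+1)hD/(\theta R)$. Therefore

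$$\Big(\frac DR\Big)^d\operatorname{vol}K_R\le\frac{2(d+1)hD}{\theta R}\,S\le\frac{2d(d+1)}\theta\,\frac DR\operatorname{vol}K_D.$$

Since $n=d-1$, this is the claim. ∎

**Theorem 8.** *Let $\Gamma_d=8d\big(16d^2(d+1)\big)^{4d}$. For every smooth convex $K$ and every network starting in $B(p,\rho)$ with $p\in K$:*

*(a) If an agent reaches distance $R\ge\rho$ from $p$, then $\varphi(R)\le\Gamma_d\varphi(\rho)$.*

*(b) If the solution does not synchronize, then $\varphi(R)\le2d(d+1)\Gamma_d\varphi(\rho)$ for all $R\ge\rho$.*

*In particular, every smooth body satisfies*

$$\operatorname{sr}(K)\ge\frac1{2d(d+1)\Gamma_d\,\omega_d}\cdot\frac{\operatorname{vol}(K)}{\Delta^n}.\tag{13}$$

**Proof.** (a) By (12), we may assume $R>8d\rho$. For $D\in[8d\rho,R]$, let $y_D$ be the position of an agent that first reaches norm $D$. Write $y_D=b_D+v_D$ as in Lemma 6, and let $\hat v_D=v_D/\|v_D\|$. With $\theta=1/(4d)$,

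$$\|\hat v_D-y_D/D\|\le2\rho/D\le\theta.\tag{14}$$

Start with $D_1=8d\rho$. Given $D_k$, define

$$D_k^*=\sup\{D\in[D_k,R]:\langle\hat v_{D_k},y_D\rangle\ge\theta D\}.$$

The set contains $D_k$ by (14). Stop if $2D_k^*\ge R$. Otherwise put $D_{k+1}=2D_k^*$. Lemma 7, continuity and (12) give

$$\varphi(\min\{2D_k^*,R\})\le16d^2(d+1)\varphi(D_k).\tag{15}$$

It remains to bound the number $M$ of steps. Put $t_{kl}=\langle\hat v_{D_k},\hat v_{D_l}\rangle$. For $l>k$ we have $D_l>D_k^*$, so (14) gives $t_{kl}<1/(2d)$.

We use the quadratic case of the bound of Delsarte et al. (1977). The Gram matrix $(t_{kl})$ is positive semidefinite, with trace $M$ and rank at most $d$. Hence $\sum t_{kl}\ge0$ and $\sum t_{kl}^2\ge M^2/d$. It follows that

$$\frac{M^2}{2d}\le\sum_{k,l}(t_{kl}+1)\Big(t_{kl}-\frac1{2d}\Big)\le2M,$$

because the off-diagonal terms are nonpositive. Thus $M\le4d$. Multiplying (15) over all steps and using $\varphi(D_1)\le8d\varphi(\rho)$ proves (a).

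(b) The solution is bounded, so by LaSalle's principle it has an equilibrium as a limit point.

Suppose this equilibrium is a consensus at $q$. Apply (a) with center $q$, at times when all agents lie in $B(q,\rho')$, and let $\rho'\to0$. For fixed $R>0$, the inequality $\varphi(R)\le\Gamma_d\omega_d\rho'$ eventually fails. The agents then stay in $B(q,R)$ forever. Since $R$ is arbitrary, the solution synchronizes.

A solution that does not synchronize therefore has a limit point satisfying (2). Let $D=\max\{\rho,\sup_{i,t}\|x_i(t)\|\}$. Part (a) and continuity give $\varphi\le\Gamma_d\varphi(\rho)$ on $[\rho,D]$. For $R\ge D$, apply Lemma 7 to the measure with masses $\lambda_i$ at the equilibrium positions, taking $v=0$, $y=0$ and $\theta=1$. This proves (b).

Taking $R=\Delta$ and using (12) gives (13). ∎

For example, suppose the recession cone of $K$ occupies a fraction $\vartheta>0$ of the unit ball. Then $\varphi(R)\ge\vartheta\omega_dR$, so no agent leaves $B(p,\Gamma_d\rho/\vartheta)$.

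### 3.3 Boundedness and convergence in arbitrary dimension

**Theorem 9.** *Let $K$ be smooth and convex, and let a network start in $B(p,\rho)$ with $p\in K$. Suppose that $\langle\nu,e\rangle\ge\gamma>0$ on $\partial K\cap B(p,R)$ for some unit vector $e$. If an agent reaches distance $R$ from $p$, then*

$$R\le2\cdot81^{1/\gamma^2}\rho.\tag{16}$$

*Consequently, in every dimension:*

*(a) If $K$ is the epigraph of an $L$-Lipschitz function, all agents stay in $B(p,2\cdot81^{1+L^2}\rho)$.*

*(b) If $K$ is a body, then $\operatorname{sr}(K)\ge\frac r4\,81^{-4\Delta^2/r^2}$.*

**Proof.** Assume $p=0$ and $R\ge2\rho$. For $D\in[2\rho,R]$, define $y_D,v_D,\hat v_D$ as before, so that $\|v_D\|\ge D/2$. Let $\sigma_D$ be the total mass of the measure in Lemma 6, divided by $\|v_D\|$. Then

$$\sigma_D\ge1,\qquad\langle e,\hat v_D\rangle\ge\gamma\sigma_D,\qquad\langle\hat v_D,y\rangle\le\sigma_DD\quad(y\in K).$$

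The last inequality holds because $\langle\nu(\xi),y\rangle\le\langle\nu(\xi),\xi\rangle\le D$ on the support of the measure.

Put $D_1=2\rho$. While $D_k\le R$, write $\sigma_k=\sigma_{D_k}$ and set $D_{k+1}=9\sigma_kD_k$. Let $M$ be the last index with $D_M\le R$. For $k<l\le M$,

$$\langle\hat v_{D_k},\hat v_{D_l}\rangle\le\frac{\sigma_kD_k+\rho}{D_l/2}\le3\cdot9^{k-l}.$$

Let $S=\sum_{k\le M}\sigma_k^2$. Using $2\sigma_k\sigma_l\le\sigma_k^2+\sigma_l^2$, we get

$$(\gamma S)^2\le\Big\|\sum_{k\le M}\sigma_k\hat v_{D_k}\Big\|^2\le\Big(1+6\sum_{j\ge1}9^{-j}\Big)S\le2S.$$

Thus $S\le2/\gamma^2$. Since $9\sigma\le9^{\sigma^2}$ for $\sigma\ge1$, we have $R<D_{M+1}\le2\rho\,9^S$. This proves (16).

For (a), take $e$ vertically downwards and $\gamma=(1+L^2)^{-1/2}$.

For (b), let $B(z,r)\subset K$. At every $\xi\in\partial K\cap B(p,r/2)$,

$$\langle\nu,p-z\rangle=\langle\nu,\xi-z\rangle-\langle\nu,\xi-p\rangle\ge r/2.\tag{17}$$

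So (16) applies with $e=(p-z)/\|p-z\|$, $R=r/2$ and $\gamma=r/(2\Delta)$. If $\rho$ is below the stated bound, the agents never leave $B(p,r/2)$. By (17), no equilibrium in this ball satisfies (2). The proof of Theorem 8(b) then shows that the solution synchronizes. ∎

### 3.4 Sharpness of the bounds

Let $S_n(A)$ be the infimum of $\operatorname{sr}(K)/r$ over smooth bodies $K\subset\mathbb R^{n+1}$ with $\Delta/r\le A$.

**Corollary 10.**

*(a) For every rectangular box $E\subset\mathbb R^{n+1}$ with nonempty interior, there is an analytic, positively curved body $K$ that contains a translate of $c_nE$, is contained in a translate of $C_nE$, and satisfies*

$$c_n\frac{\operatorname{vol}(K)}{\Delta^n}\le\operatorname{sr}(K)\le C_n\frac{\operatorname{vol}(K)}{\Delta^n}.$$

*(b) For fixed $n$ and all sufficiently large $A$, we have $c_nA^{1-n}\le S_n(A)\le C_nA^{1-n}$.*

*(c) For all sufficiently large $A$, we have $e^{-CA^2}\le\inf_nS_n(A)\le e^{-cA^2}$.*

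*(d) For all sufficiently large $L$, there is a convex $L$-Lipschitz $C^{1,1}$ function of $O(L^2)$ variables with the following property. Some unweighted network on its graph starts within $\rho$ of a point of the graph, and one agent reaches distance $e^{cL^2}\rho$ from that point.*

**Proof.** (a) Scale and order the sides of $E$ so that they are $1=b_1\ge b_2\ge\dots\ge b_d$. Take $\varepsilon_k=b_k/(4d)$, and let $K$ be an analytic body from Theorem 5 sufficiently close to $P_d$. Lemma 3(c) gives the two inclusions, as well as $\Delta\le3$ and $\operatorname{vol}K\ge c_n\prod_kb_k$. Theorem 5 gives $\operatorname{sr}(K)\le2\prod_kb_k$. The lower bound is (13).

(b) Every body contains a cone of height at least $\Delta/2$ over an $n$-ball of radius $r$. Hence $\operatorname{vol}K\ge c_nr^n\Delta$, and (13) gives the lower bound.

For the upper bound, use (a) with $b_2=\dots=b_d=b$. Then $r\ge c_nb$, $\Delta\le3$ and $\operatorname{sr}(K)\le2b^n$. Choose $b=C_n/A$ with $C_n$ large enough that $\Delta/r\le A$.

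(c) The lower bound is Theorem 9(b). For the upper bound, take $d\ge16$, $\varepsilon_2=d^{-1/2}$ and $\varepsilon_k=1/4$ for $k\ge3$. The inner box of Lemma 3(c) has all sides at least $1/(1024\sqrt d)$. Theorem 5 therefore gives an analytic body with

$$r\ge\frac1{2100\sqrt d},\qquad\Delta\le3,\qquad\operatorname{sr}(K)\le2\rho_d=\frac{2\cdot4^{2-d}}{\sqrt d}.$$

Choose $d=\lfloor(A/6300)^2\rfloor$.

(d) Take the body and the solution from (c), with $A=L/2$. Let $p$ be the initial position of the first agent, and let $\rho=2\rho_d$. By Lemma 3(c), we may assume $r<1/2$. Two agents eventually separate by at least $1/2$, so some agent reaches distance $r/2\ge e^{cL^2}\rho$ from $p$.

Until the first such time, (17) shows that all normals at the agents lie in the cone

$$Z=\{v:\langle v,e\rangle\ge\|v\|/L\}.$$

Let $Z^\circ$ be its polar cone, and replace $K$ by $K+Z^\circ$. All normals of this set lie in $Z$, so it is the epigraph of a convex $L$-Lipschitz function in the direction $-e$.

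A small ball is a Minkowski summand of $K$, and hence also of $K+Z^\circ$. The new boundary is therefore $C^{1,1}$. Every point of $\partial K$ whose normal lies in $Z$ remains a boundary point with the same normal. Thus the solution is unchanged until an agent reaches distance $r/2$. ∎

## 4 Conclusions

On a convex body with $C^{1,1}$ boundary, there is a neighborhood of consensus from which all connected undirected networks synchronize, and its size can be bounded below without reference to curvature. In fixed dimension, the worst-case size is governed by volume and diameter. For $n\ge2$ it can be arbitrarily small relative to the inradius, although every other equilibrium is spread over at least that scale. Excluding nearby equilibria therefore does not by itself determine the basin.

The sharpness statements concern the worst body with given proportions, and individual bodies may have much larger basins. We have not determined the optimal dimensional constant in (13) or the optimal constants in the exponents of Theorem 9. Our construction also gives no estimate of the number of agents in the unweighted graph.
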